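\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ind}{\mathbf{1}}

\title{The turnover laws that guarantee optimal $(s,S)$ hiring policies in nonstationary workforce planning with fixed recruitment costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Rossi, Martin-Barragan and Tarim proved that an $(s,S)$ hiring policy is optimal in finite-horizon workforce planning with a fixed recruitment cost and binomial turnover. We find the largest class of turnover laws, containing the binomial ones, for which their conclusion holds in every nonstationary instance. To each turnover law $P$ we attach a modulus $\kappa(P)$ that involves no cost data, and we show that the class is $\{P:\kappa(P)\le 1\}$. More generally, with convex staffing costs and finite moduli, an $(s,S)$ policy is optimal if the fixed costs satisfy $K_t\ge\kappa(P^t)K_{t+1}$. This factor is best possible for every law: any smaller ratio fails on an instance with constant unit costs and binomial turnover in all other periods. We then prove that $\kappa\le1$ whenever the stay-or-leave indicators of the employees form a stationary sequence along the roster, so that independence can be dropped altogether. In contrast, independent resignations at a rate that varies with the headcount always fall outside the class. So does an explicit law that preserves both monotonicity and convexity.
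\end{abstract}

\section{Introduction}

Employees do not resign in isolation. A good labour market tempts many of them at once, teams move together, and the job search of one person influences that of close colleagues \citep{felps}. The size of the workforce can matter too: in nursing, for example, absence responds to the anticipated workload \citep{green}. A planner who pays a fixed cost for each recruitment campaign needs to know whether simple hiring rules remain optimal under such effects.

The simplest such rule is the $(s,S)$ policy of \citet{scarf}, which recruits up to $S$ when fewer than $s$ employees remain. \citet[Theorem~1]{chen} established its optimality when all employees resign independently and with the same period-specific probability. Their proof uses the additivity of independent binomial variables and the resulting hypergeometric conditional law. They ask how the policy structure changes when turnover depends on factors such as workload or the labour market.

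We allow the number of leavers to have an arbitrary distribution at each headcount, and we determine exactly which distributions keep the guarantee. Our contributions are as follows.

\begin{itemize}
\item We define a modulus $\kappa(P)$ for every turnover law $P$. For convex staffing costs and finite moduli, an $(s,S)$ policy is optimal when $K_t\ge\kappa(P^t)K_{t+1}$ in all periods (Theorem~\ref{thm:main}(a)).

\item We prove a converse for every law, using only the salary and shortage costs of \citet{chen} (Theorem~\ref{thm:main}(b)). With a constant fixed cost, their theorem therefore extends to a class containing the binomial laws if and only if every member of the class has $\kappa\le1$ (Corollary~\ref{cor:class}).

\item We compute the modulus exactly when the number of stayers in a block of consecutive employees has a distribution that depends only on the length of the block. It never exceeds one (Theorem~\ref{thm:block}). This covers common shocks and stationary models of contagion and team departures. Neither independence nor exchangeability is needed.

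\item We show that a finite modulus forces expected retention to be proportional to headcount, and that proportionality gives $\kappa\le 1$ for laws that are totally positive of order three (Proposition~\ref{prop:tp}). In general, even the preservation of monotonicity and convexity is insufficient (Section~\ref{sec:example}).
\end{itemize}

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:math} contains the characterisation, which Section~\ref{sec:apps} applies to specific turnover models. Section~\ref{sec:concl} concludes. The proof of Theorem~\ref{thm:main} is in the appendices.

\section{Literature Review}\label{sec:lit}

Three lines of research bear on our results.

\textit{Workforce planning with turnover.}
\citet{gans} obtain state-dependent hire-up-to policies in a model with learning and turnover but no fixed cost. The closest work is \citet{chen}, whose theorem is the strongest that we know of for the nonstationary problem with fixed recruitment costs. We adopt their model, and their strategy of passing $K$-convexity through the turnover step. Their theorem is the independent case of our Theorem~\ref{thm:block}.

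\textit{Optimality of $(s,S)$ policies.}
The induction behind Theorem~\ref{thm:main}(a) is due to \citet{scarf}. With exogenous demand it is classical that the fixed costs may decrease over time; see \citet{veinott}, who also replaces convexity by quasi-convexity together with a restriction on how the one-period minimisers move. \citet{johnson} gives sufficient conditions in an infinite-horizon model whose demand distribution depends on the stock level. Such demand is also studied by \citet{tijms}. We are not aware of an earlier necessary and sufficient condition on the turnover law.

\textit{Stochastic convexity and couplings.}
The preservation of ordinary convexity by families of distributions is treated by \citet{karlin} through total positivity, and by \citet{shaked}. \citet{strassen} relates convex inequalities to martingale couplings. Lemma~\ref{lem:dual} below is a finite-state instance of martingale transport duality \citep{bhp}, and the reduction to a single dual function appears in a general form in \citet{ciosmak}. We use this duality only as a tool. The new arguments are the construction of counterexamples in Appendix~\ref{app:nec} and the treatment of dependent resignations in Section~\ref{sec:block}.

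\section{Problem setting}\label{sec:model}

We write $\N=\{0,1,\dots\}$, $x^+=\max\{x,0\}$ and $\Delta f(x)=f(x)-f(x-1)$. A function is convex if $\Delta f$ is nondecreasing. The unit mass at $k$ is $\delta_k$.

\subsection{Problem description}

An organisation with $x_0$ employees plans over periods $t=1,\dots,T$. In period $t$ it raises its headcount from $x_{t-1}$ to $y_t\ge x_{t-1}$. It pays $c_t\ge0$ per recruit, plus $K_t\ge0$ if anyone is recruited. Turnover then leaves $x_t\le y_t$ employees, and a staffing cost $\ell_t(x_t)$ is charged, where $\ell_t:\N\to[0,\infty)$ is convex.

\begin{definition}
A turnover law is a family $P=(P_y)_{y\in\N}$, where $P_y$ is a probability distribution on $\{0,\dots,y\}$: the distribution of the number who stay out of $y$ employees. We write $Pf(y)=\sum_kP_y(k)f(k)$.
\end{definition}

Period $t$ has its own law $P^t$. Given the past, $x_t$ has distribution $P^t_{y_t}$. So that minimisers exist, we assume that $c_ty+P^t\ell_t(y)\to\infty$ as $y\to\infty$, which holds whenever $c_t>0$. An \emph{instance} consists of $T$, $x_0$, the costs and the laws.

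A law is \emph{binomial with rate} $p\in[0,1]$ if $P_y=\mathrm{Binomial}(y,1-p)$ for all $y$. The costs are \emph{standard} if
\[
c_t=c,\qquad \ell_t(x)=hx+\pi(W_t-x)^+,
\]
with a constant salary $h$, a constant penalty $\pi$ and requirements $W_t\in\N$. The model of \citet{chen} has binomial laws, standard costs and $K_t=K$.

\subsection{Stochastic dynamic programming formulation}

\noindent\textbf{States and actions.} In period $t$ the state is $x=x_{t-1}$ and the action is an integer $y\ge x$.

\medskip
\noindent\textbf{Bellman's equation.} Let $C_t(x)$ be the optimal expected cost from period $t$ onwards, with $C_{T+1}=0$. Then
\begin{equation}\label{eq:bellman}
G_t(y)=c_ty+P^t(\ell_t+C_{t+1})(y),\qquad C_t(x)=M_{K_t}G_t(x)-c_tx,
\end{equation}
where
\[
M_Kg(x)=\min\Big\{g(x),\;K+\min_{z>x}g(z)\Big\}.
\]
A minimum over the empty set is $+\infty$.

\medskip
\noindent\textbf{Policies.} An $(s,S)$ policy has integers $s_t\le S_t$. It chooses $y=S_t$ if $x<s_t$, and $y=x$ otherwise. A policy is optimal if its expected total cost is $C_1(x_0)$.

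\section{Mathematical properties}\label{sec:math}

We first record two equivalent forms of $K$-convexity. We then measure the effect of a turnover law on the constant $K$, and show that this measure decides the optimality of $(s,S)$ policies.

\subsection{Equivalent forms of $K$-convexity}

In this subsection, $f$ is defined on $\N$ or on $\{0,\dots,N\}$.

\begin{definition}[\citealp{scarf}]\label{def:K}
For $K\ge0$, the function $f$ is $K$-convex if, for all $x<y<z$,
\[
f(y)\le\frac{z-y}{z-x}\,f(x)+\frac{y-x}{z-x}\,\big(f(z)+K\big).
\]
\end{definition}

Adding a convex function preserves $K$-convexity, and so does taking the maximum of finitely many $K$-convex functions. For $y\ge1$, let
\[
\gamma_f(y)=\max_{1\le j\le y}\Delta f(j).
\]

\begin{lemma}\label{lem:forms}
The following statements are equivalent.
\begin{enumerate}[label=\normalfont(\alph*)]
\item $f$ is $K$-convex.
\item $f(z)+K\ge f(y)+(z-y)\Delta f(y)$ whenever $1\le y\le z$.
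\item $f(z)+K\ge f(y)+(z-y)\gamma_f(y)$ whenever $1\le y\le z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Definition~\ref{def:K} can be rewritten as
\[
f(z)+K\ge f(y)+(z-y)\frac{f(y)-f(x)}{y-x}.
\]
Taking $x=y-1$ shows that (a) implies (b). The quotient is at most $\gamma_f(y)$, so (c) implies (a). Finally, assume (b) and choose $j\le y$ with $\Delta f(j)=\gamma_f(y)$. Since $f(y)-f(j)\le(y-j)\gamma_f(y)$,
\[
f(z)+K\ge f(j)+(z-j)\gamma_f(y)\ge f(y)+(z-y)\gamma_f(y).\qedhere
\]
\end{proof}

\subsection{The modulus of a turnover law}

Fix $1\le y<z$ and put $n=z-y+1$. Compare a sure headcount $y$ with the lottery that gives $z$ with probability $1/n$ and $y-1$ otherwise. Both have mean $y$. After turnover, their distributions are $P_y$ and
\[
\nu_{y,z}=\frac{n-1}{n}P_{y-1}+\frac1nP_z .
\]

\begin{definition}
The modulus of $P$ is $\kappa(P)=\sup_{1\le y<z}\kappa_{y,z}(P)$, where
\begin{equation}\label{eq:kappa}
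\kappa_{y,z}(P)=n\,\min\big\{\Pr(V>U):\ U\sim P_y,\ V\sim\nu_{y,z},\ \E[V\mid U]=U\big\}\in[0,\infty].
\end{equation}
\end{definition}

Before turnover, the lottery exceeds the sure headcount with probability $1/n$. The modulus is the factor by which turnover can force this probability to change. Each $\kappa_{y,z}(P)$ is the value of a linear program in the $(z+1)^2$ joint probabilities of $(U,V)$.

Define the linear functional
\begin{equation}\label{eq:Lambda}
\Lambda_{y,z}(f)=Pf(y)+(z-y)\Delta Pf(y)-Pf(z)=n\sum_k\big(P_y(k)-\nu_{y,z}(k)\big)f(k).
\end{equation}
By Lemma~\ref{lem:forms}, $Pf$ is $K'$-convex exactly when $\Lambda_{y,z}(f)\le K'$ for all $1\le y<z$.

\begin{lemma}\label{lem:dual}
For every turnover law,
\[
\kappa_{y,z}(P)=\sup\big\{\Lambda_{y,z}(f):\ f\text{ is $1$-convex on }\{0,\dots,z\}\big\}.
\]
If $\kappa(P)<\infty$ and $f$ is $K$-convex for some $K\ge0$, then $Pf$ is $\kappa(P)K$-convex.
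\end{lemma}

\begin{proof}
Let $f$ be $K$-convex. For $u\ge1$ and all $v$,
\[
f(v)+K\ind\{v>u\}\ge f(u)+\gamma_f(u)(v-u).
\]
For $v>u$ this is Lemma~\ref{lem:forms}(c), and for $v\le u$ it follows from the definition of $\gamma_f$. Let $(U,V)$ be feasible in \eqref{eq:kappa}, and note that $V=0$ almost surely on $\{U=0\}$. Taking expectations gives $\E f(U)-\E f(V)\le K\Pr(V>U)$. Hence $\Lambda_{y,z}(f)\le K\kappa_{y,z}(P)$ whenever $\kappa_{y,z}(P)$ is finite. This proves the second assertion and one inequality in the first.

For the other inequality, the dual of the linear program in \eqref{eq:kappa} maximises $\sum_uP_y(u)\varphi(u)-\sum_v\nu_{y,z}(v)\psi(v)$ subject to
\[
\varphi(u)+\beta(u)(v-u)-\psi(v)\le\ind\{v>u\},\qquad 0\le u,v\le z.
\]
The dual is feasible, so its value is $\kappa_{y,z}(P)/n$, even if that is infinite. Given a feasible triple, set
\[
f(v)=\max_u\big\{\varphi(u)+\beta(u)(v-u)-\ind\{v>u\}\big\}.
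\]
Each function in the maximum is $1$-convex by Lemma~\ref{lem:forms}(b), and so is $f$. Since $\varphi\le f\le\psi$, the number $\Lambda_{y,z}(f)/n$ is at least the dual objective of the triple.
\end{proof}

\subsection{Optimality of $(s,S)$ policies}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}[label=\normalfont(\alph*)]
\item Suppose that $\kappa(P^t)<\infty$ for all $t$ and that
\[
K_t\ge\kappa(P^t)K_{t+1},\qquad t=1,\dots,T-1.
\]
Then $G_t$ and $C_t$ are $K_t$-convex. For every $x_0$, the $(s,S)$ policy with
\[
S_t=\min\operatorname*{arg\,min}_{y\in\N}G_t(y),\qquad s_t=\min\{x\in\N:G_t(x)\le G_t(S_t)+K_t\}
\]
is optimal.

\item Let $P$ be any turnover law and let $0\le\rho<\kappa(P)$. There are $K>0$, a period $\tau<T$ and an instance with standard costs such that:
\begin{enumerate}[label=\normalfont(\roman*)]
\item $P^\tau=P$, and all other periods have binomial laws;
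\item $K_t=\rho K$ for $t\le\tau$, and $K_t=K$ for $t>\tau$;
\item no $(s,S)$ policy is optimal.
\end{enumerate}
\end{enumerate}
\end{theorem}

Part (a) combines Lemma~\ref{lem:dual} with Scarf's induction; see Appendix~\ref{app:suf}. Part (b) needs more, because a $K$-convex function on which $P$ behaves badly might never occur as a cost-to-go. In Appendix~\ref{app:nec} we show that an extreme such function can be generated, up to an affine term, by a suitable sequence of requirements $W_t$. Further periods then turn the loss of $K$-convexity into a situation where hiring is strictly optimal at some headcount $y$ and strictly suboptimal at $y-1$.

\begin{corollary}\label{cor:class}
Let $\mathcal P$ be a set of turnover laws that contains the binomial laws. Consider instances with a constant fixed cost and with $P^t\in\mathcal P$ for all $t$. The following statements are equivalent.
\begin{enumerate}[label=\normalfont(\alph*)]
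\item Every such instance has an optimal $(s,S)$ policy.
\item Every such instance with standard costs has an optimal $(s,S)$ policy.
\item $\kappa(P)\le1$ for every $P\in\mathcal P$.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly (a) implies (b). Theorem~\ref{thm:main}(b) with $\rho=1$ shows that (b) implies (c), and Theorem~\ref{thm:main}(a) shows that (c) implies (a).
\end{proof}

\section{Applications to turnover models}\label{sec:apps}

\subsection{Dependent resignations}\label{sec:block}

Number the positions on the roster $1,2,\dots$, and let a workforce of size $y$ occupy the first $y$ of them. Let $\xi_i=1$ if the occupant of position $i$ would stay through the period, and $\xi_i=0$ otherwise. Write $X(i,j]=\xi_{i+1}+\dots+\xi_j$.

\begin{definition}
The sequence $(\xi_i)_{i\ge1}$ is block-homogeneous if the distribution of $X(i,i+y]$ does not depend on $i\in\N$. Its turnover law assigns this distribution to the headcount $y$.
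\end{definition}

Every stationary sequence is block-homogeneous. Examples include the following.
\begin{itemize}
\item \emph{Common shocks.} A random rate is drawn afresh for the period, and employees resign independently given that rate. This includes beta-binomial turnover.
\item \emph{Contagion.} The sequence $(\xi_i)$ is a stationary Markov chain, so that each resignation is correlated with those of neighbours.
\item \emph{Team departures.} The roster is cut into teams of $m$ consecutive positions, with a uniformly distributed offset. Whole teams leave independently with a common probability.
\item \emph{Proportional attrition.} Here $X(0,y]=\lfloor qy+Z\rfloor$, with $q\in[0,1]$ and $Z$ uniform on $[0,1)$.
\end{itemize}

We shall evaluate $\Delta Pf(y)$ on a window that slides along the roster. Shifting a window by one place is a familiar way to obtain ordinary convexity for stationary sums. For $K$-convexity, many shifts are needed and $K$ may be paid only once. The next lemma achieves this.

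\begin{lemma}\label{lem:walk}
Let $u\ge0$ and $m\ge1$, and let $f$ be $K$-convex on $\{0,\dots,u+m\}$. Let $k_1,\dots,k_m$ be positive integers with $k_1\le u+1$ and $k_{r+1}\le k_r+1$ for $r<m$. Then
\[
\sum_{r=1}^m\Delta f(k_r)\le f(u+m)-f(u)+K.
\]
\end{lemma}

\begin{proof}
Let $b=\max\{u,k_1,\dots,k_m\}$, so that $1\le b\le u+m$. The sequence $u,k_1,\dots,k_m$ rises by at most one at each step. Hence each of $u+1,\dots,b$ occurs among the $k_r$. Choose one occurrence of each. These terms add up to $f(b)-f(u)$. Each of the other $u+m-b$ terms is at most $\gamma_f(b)$. By Lemma~\ref{lem:forms}(c),
\[
\sum_{r=1}^m\Delta f(k_r)\le f(b)-f(u)+(u+m-b)\gamma_f(b)\le f(u+m)-f(u)+K.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:block}
The turnover law of a block-homogeneous sequence has
\[
\kappa(P)=1-\Pr(\xi_i=0\text{ for all }i)\le1 .
\]
In particular, if every $P^t$ is of this type and $K_1\ge\dots\ge K_T$, then an $(s,S)$ policy is optimal.
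\end{theorem}

\begin{proof}
Put $\alpha=1-\Pr(\xi_i=0\text{ for all }i)$. Fix $1\le y<z$ and a $1$-convex function $f$ on $\{0,\dots,z\}$. For every $j\ge y$, block-homogeneity gives
\[
\Delta Pf(y)=\E\big[f(X(j-y,j])-f(X(j-y,j-1])\big].
\]
The expression in brackets is zero if $\xi_j=0$, and equals $\Delta f(X(j-y,j])$ if $\xi_j=1$. Let $j_1<\dots<j_m$ be the random positions $j\in\{y+1,\dots,z\}$ with $\xi_j=1$, and let $k_r=X(j_r-y,j_r]\ge1$. Summing over $j=y+1,\dots,z$ yields
\begin{equation}\label{eq:window}
(z-y)\Delta Pf(y)=\E\sum_{r=1}^m\Delta f(k_r).
\end{equation}

Fix an outcome with $m\ge1$ and put $u=X(0,y]$, so that $u+m=X(0,z]$. Apart from $j_1$ itself, every stayer counted by $k_1$ lies in $(0,y]$. Thus $k_1\le u+1$. Apart from $j_{r+1}$ itself, every stayer counted by $k_{r+1}$ lies in $(j_r-y,j_r]$. Thus $k_{r+1}\le k_r+1$. Lemma~\ref{lem:walk} and \eqref{eq:window} now give
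\[
(z-y)\Delta Pf(y)\le Pf(z)-Pf(y)+\Pr(m\ge1).
\]
Hence $\Lambda_{y,z}(f)\le\alpha$, and $\kappa(P)\le\alpha$ by Lemma~\ref{lem:dual}.

For the reverse inequality, the function $f(x)=\ind\{x\le1\}$ is $1$-convex and has $\Lambda_{1,z}(f)=\Pr(X(0,z]\ge2)$. Letting $z\to\infty$ gives $\kappa(P)\ge\Pr(\sum_i\xi_i=\infty)$. The events $\{\xi_i=0\text{ for all }i>j\}$ increase with $j$, and each has probability $\lim_yP_y(0)=1-\alpha$. Therefore $\Pr(\sum_i\xi_i=\infty)=\alpha$.

The last assertion follows from Theorem~\ref{thm:main}(a).
\end{proof}

A binomial law with rate $p<1$ thus has modulus exactly one. By Theorem~\ref{thm:main}(b), the condition $K_t\ge K_{t+1}$ cannot be relaxed by any constant factor even for binomial turnover.

\subsection{Headcount-dependent resignation rates}

A law is \emph{proportional} if, for some $q$, the mean of $P_y$ is $qy$ for all $y$. It is \emph{totally positive of order three} if all minors of order at most three of the matrix $(P_y(k))$ are nonnegative. The sign argument below is a special case of the variation-diminishing property \citep{karlin}.

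\begin{proposition}\label{prop:tp}
A law that is not proportional has $\kappa(P)=\infty$. A proportional law that is totally positive of order three has $\kappa(P)\le1$.
\end{proposition}

\begin{proof}
If $\kappa_{y,y+1}(P)<\infty$, then $P_y$ and $(P_{y-1}+P_{y+1})/2$ have the same mean. If this holds for all $y\ge1$, the mean is affine in $y$. It vanishes at $y=0$, which proves the first claim.

For the second claim, fix $1\le y<z$ and let $\sigma=\nu_{y,z}-P_y$. Its total mass and first moment are zero. If $\sigma=0$, then $\kappa_{y,z}(P)=0$, so assume $\sigma\ne0$.

We show that $\sigma$ cannot take the strict signs $-,+,-$ at points $k_1<k_2<k_3$. Suppose it does. The vector $w$ of these three values equals $Av$, where the columns of $A$ list the masses of $P_{y-1},P_y,P_z$ at these points, and $v$ has signs $+,-,+$. The entries of $\operatorname{adj}A$ have weak checkerboard signs and $\det A\ge0$. Comparing signs in $(\operatorname{adj}A)w=(\det A)v$ gives $\operatorname{adj}A=0$. Then $A$ is nonnegative and of rank at most one, so $Av$ cannot have entries of both signs. This is a contradiction.

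Let $a$ and $b$ be the first and last points where $\sigma<0$. Then $\sigma\le0$ on $[a,b]$. The positive and negative parts of $\sigma$ have equal mass and mean. So the positive part consists of a nonzero left piece with mean $l<a$ and a nonzero right piece with mean $r>b$.

Couple $P_y$ and $\nu_{y,z}$ by leaving their common mass in place. Move the excess of $P_y$ at $u\in[a,b]$ to the normalised right piece with probability $(u-l)/(r-l)$, and to the normalised left piece otherwise. This preserves the conditional mean, and equality of masses and means ensures that each piece receives its correct mass. Consequently,
\[
\kappa_{y,z}(P)\le n\sum_{k>b}\sigma(k)=(n-1)\sum_{k>b}\big(P_{y-1}(k)-P_y(k)\big)+\sum_{k>b}\big(P_z(k)-P_y(k)\big).
\]
The first sum on the right is nonpositive, as one sees by adding the inequalities $P_{y-1}(j)P_y(k)\ge P_{y-1}(k)P_y(j)$ over $j\le b<k$. The second is at most one.
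\end{proof}

Together with Theorem~\ref{thm:block}, the first claim settles two natural extensions of the binomial model.

\begin{corollary}
Suppose that employees resign independently, either with a probability $p(y)$ determined by the headcount $y\ge1$, or with a probability $p(i)$ determined by their position $i\ge1$. Then $\kappa(P)\le1$ if the function $p$ is constant, and $\kappa(P)=\infty$ otherwise.
\end{corollary}

Any workload effect of this kind, however small, therefore defeats $(s,S)$ policies in some instance.

\subsection{A numerical example}\label{sec:example}

When all fixed costs vanish, the induction in Appendix~\ref{app:suf} only needs each $P^t$ to preserve convexity, and it yields an optimal hire-up-to policy. The following law shows that this property is too weak once there is a fixed cost. Let $P_y=\mathrm{Binomial}(y,1/2)$ for $y\le2$, and let
\[
P_3=\tfrac34\delta_1+\tfrac14\delta_3,\qquad
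P_y=\tfrac{8-y}{5}P_3+\tfrac{y-3}{5}\delta_4\quad(4\le y\le8),\qquad
P_y=\tfrac12\delta_{\lfloor y/2\rfloor}+\tfrac12\delta_{\lceil y/2\rceil}\quad(y\ge9).
\]
With $d_k=\Delta f(k)$, direct calculation gives
\[
\begin{array}{c|ccccc}
y&1&2&3&4,\dots,8&\ge9\\ \hline
2\Delta Pf(y)&d_1&(d_1+d_2)/2&(d_1+d_3)/2&(3d_2+3d_3+4d_4)/10&d_{\lceil y/2\rceil}
\end{array}
\]
The second row is nonnegative if $(d_k)$ is nonnegative, and nondecreasing if $(d_k)$ is nondecreasing. So $P$ preserves monotonicity and convexity.

Now let $f$ take the values $2,2,0,1$ at $0,1,2,3$, and let $f(x)=x-4$ for $x\ge4$. Lemma~\ref{lem:forms}(b) shows that $f$ is $2$-convex. We have $Pf(2)=3/2$, $Pf(3)=7/4$ and $Pf(8)=0$, so $\Lambda_{3,8}(f)=3$. Hence $\kappa(P)\ge3/2$. By Theorem~\ref{thm:main}(b), one period with this law, among binomial periods, can make every $(s,S)$ policy suboptimal under a constant fixed cost.

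\section{Conclusions}\label{sec:concl}

For nonstationary finite-horizon planning with a constant fixed cost, the laws with $\kappa\le1$ form the largest extension of the binomial family that guarantees an optimal $(s,S)$ hiring policy. This class admits arbitrarily strong dependence between resignations within a period, provided that it is homogeneous along the roster. It admits no law whose average resignation rate varies with the headcount.

The converse concerns guarantees over all instances. Its counterexamples may have long horizons, and they use the given law in one period only. A law with $\kappa>1$ can still have optimal $(s,S)$ policies for particular costs. We leave open the characterisation when the same law must act in every period, and the extension to models that track individual tenure.

\appendix

\section{Proof of Theorem \ref{thm:main}(a)}\label{app:suf}

Put $K_{T+1}=0$, so that $C_{T+1}$ is $K_{T+1}$-convex. Suppose that $C_{t+1}$ is $K_{t+1}$-convex. Then so is $\ell_t+C_{t+1}$. By \eqref{eq:bellman} and Lemma~\ref{lem:dual}, $G_t$ is $\kappa(P^t)K_{t+1}$-convex, and hence $K_t$-convex. Since $C_{t+1}\ge0$, we have $G_t(y)\to\infty$, so $S_t$ and $s_t\le S_t$ exist. We drop the subscript $t$.

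If $x<s$, then $G(x)>G(S)+K$, and hiring up to $S$ is optimal. Now let $s\le x<z$. If $G(x)\le G(s)$, then $G(x)\le G(S)+K\le G(z)+K$. If $G(x)>G(s)$, then $K$-convexity at $s<x<z$ again gives $G(x)\le G(z)+K$. So not hiring is optimal at $x$. Thus $D=M_KG$ equals $G(S)+K$ below $s$, and equals $G$ from $s$ onwards.

It remains to check Lemma~\ref{lem:forms}(b) for $D$. For $y>s$ the inequality is the one for $G$. For $1\le y\le s$ it holds because $\Delta D(y)\le0$ and $D(z)+K\ge G(S)+K\ge D(y)$. Hence $D$ is $K_t$-convex, and so is $C_t$. This completes the induction. \qed

\section{Proof of Theorem \ref{thm:main}(b)}\label{app:nec}

Fix $1\le y<N$ with $\kappa_{y,N}(P)>\rho$. Let $I=\{0,\dots,N\}$ and $\Lambda=\Lambda_{y,N}$, and let $\iota(x)=x$. We write $f\equiv g$ if $f-g$ is constant on $I$. For a function defined only on $I$, the minimum in $M_K$ is taken within $I$.

\subsection{An extreme test function}

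A $K$-convex function $f$ on $I$ is \emph{tight} if, for every $1\le k<N$ with $\Delta f(k+1)<\Delta f(k)$, some $z\in I$ with $z>k$ satisfies
\[
f(z)+K=f(k)+(z-k)\Delta f(k).
\]

\begin{lemma}\label{lem:tight}
There is a tight $1$-convex function $f$ on $I$ with rational values and $\Lambda(f)>\rho$.
\end{lemma}

\begin{proof}
Suppose that $\Lambda$ is positive at $\iota$, at $-\iota$, or at some $(\iota-k)^+$. A large integer multiple of that function then suffices, because convex functions are tight. Otherwise $\Lambda$ vanishes on affine functions and is nonpositive on convex functions.

In that case, let $Q$ be the set of $1$-convex functions on $I$ with $f(0)=f(1)=0$. By Lemma~\ref{lem:forms}, $Q$ is the nonempty rational polyhedron defined by these two equations and by
\[
R(j,z):=f(z)+1-f(j)-(z-j)\Delta f(j)\ge0,\qquad 1\le j<z\le N.
\]
Its recession cone consists of the convex functions with $f(0)=f(1)=0$. This cone contains no line, and $\Lambda\le0$ on it. So $\Lambda$ attains its maximum over $Q$ at a vertex $f$, which is rational. By Lemma~\ref{lem:dual}, $\Lambda(f)>\rho$.

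Suppose that $f$ is not tight. Then for some $k$ we have $\Delta f(k+1)<\Delta f(k)$ and $R(k,z)>0$ for all $z>k$. The only other inequalities involving $f(k)$ are those indexed by $(k+1,z)$ and by $(j,k)$. They are also strict:
\begin{align*}
R(k+1,z)&=R(k,z)+(z-k)\big(\Delta f(k)-\Delta f(k+1)\big)>0,\\
2R(j,k)&>R(j,k-1)+R(j,k+1)\ge0,
\end{align*}
where $R(j,j)=1$. Hence $f\pm\varepsilon\ind_{\{k\}}$ are $1$-convex for small $\varepsilon>0$. Subtract affine functions to make them vanish at $0$ and $1$. Since $\ind_{\{k\}}$ is not affine on $I$, we obtain two distinct points of $Q$ with midpoint $f$. This contradicts the choice of $f$ as a vertex.
\end{proof}

\subsection{Generating a tight function as a cost-to-go}

From now on, the costs are standard with $h=1$, $\pi=2$, a positive integer $c$, and $W_t\in I$. Thus $\ell_t(x)=W_t+|x-W_t|$. Put $D_t=C_t+c\iota$, so that $D_{T+1}=c\iota$. Call a period \emph{quiet} if its law is binomial with rate zero. In a quiet period, \eqref{eq:bellman} becomes
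\begin{equation}\label{eq:quiet}
G_t=\ell_t+D_{t+1},\qquad D_t=M_{K_t}G_t .
\end{equation}

Call a function $g$ on $\N$ \emph{confined} if $g(x)\ge g(N)$ for all $x\ge N$. If $g$ is confined, then so are $g+\ell_t$ and $M_Kg$, and the values of $M_Kg$ on $I$ can be computed within $I$. So, starting from a confined function such as $c\iota$, we may run \eqref{eq:quiet} on $I$ alone.

We need three facts about $M=M_K$ on $I$, for any $K\ge0$. First, $M$ is monotone and $Mg\le g$. It is also idempotent, since $g$ and $Mg$ have the same minimum over each set $\{x,\dots,N\}$. Second, $Mg=g$ exactly when $g(x)\le K+g(z)$ for all $x<z$. Adding a nondecreasing function to a fixed point therefore gives a fixed point. Third,
\begin{equation}\label{eq:tilt}
M(Mg-\iota)=M(g-\iota).
\end{equation}
To see this, note from the definition that $M(g-\iota)\le Mg-\iota\le g-\iota$, and apply $M$ throughout.

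\begin{lemma}\label{lem:realise}
Let $f$ be a tight $K$-convex function on $I$ whose values are even integers. For every sufficiently large integer $c$, there is a finite sequence of quiet periods with fixed cost $K$ whose cost-to-go $C$, at the start of the sequence, satisfies $C+\iota\equiv f$.
\end{lemma}

\begin{proof}
Call a function on $I$ \emph{reachable} if, up to a constant, it arises from $0$ by finitely many operations $D\mapsto M_K(D+|\iota-W|)$ with $W\in I$. This notion does not involve $c$, and reachable functions are fixed points of $M_K$. If $D$ is reachable, then so are the following functions.
\begin{enumerate}[label=(R\arabic*)]
\item $M_K(D+\theta\iota)$, for every integer $\theta$. For $\theta\ge0$, use $W=0$ repeatedly; the result is $D+\theta\iota$. For $\theta<0$, use $W=N$ repeatedly and apply \eqref{eq:tilt}.
\item $D+2(\iota-k)^+$, for every $k\in I$. Use $W=0$ and then $W=k$, and note that $\iota+|\iota-k|\equiv2(\iota-k)^+$ is nondecreasing.
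\end{enumerate}

For $1\le k\le N$, let $f_k$ agree with $f$ on $\{k-1,\dots,N\}$ and be affine on $\{0,\dots,k\}$. We show by downward induction that $f_k+\theta\iota$ is reachable for some integer $\theta$. This holds for $f_N$, which is affine with integer slope. For $k<N$, we have
\[
f_k=f_{k+1}+e\,(k-\iota)^+,\qquad e=\Delta f(k+1)-\Delta f(k).
\]

\paragraph{Case 1: $e\ge0$.}
The integer $e$ is even and $(k-\iota)^+\equiv(\iota-k)^+-\iota$. So $e/2$ applications of (R2) complete the step.

\paragraph{Case 2: $e<0$.}
Let $g=f_{k+1}-\Delta f(k)\iota$. By the induction hypothesis and (R1), $M_Kg$ is reachable. On $\{0,\dots,k\}$, the function $g$ has slope $e<0$. On $\{k,\dots,N\}$, it coincides with the $K$-convex function $f-\Delta f(k)\iota$. Lemma~\ref{lem:forms}(b) and tightness give
\[
K+\min_{z>k}g(z)=g(k).
\]
Hence $M_Kg(x)=g(k)$ for all $x\le k$. Next let $k<x<z$. If $g(x)\le g(k)$, the displayed equation gives $g(x)\le K+g(z)$. If $g(x)>g(k)$, then $K$-convexity at $k<x<z$ gives the same inequality. Hence $M_Kg(x)=g(x)$ for $x>k$. We conclude that $M_Kg=f_k-\Delta f(k)\iota$, which completes the step.

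\medskip
Since $f_1=f$, rule (R1) shows that $f+(c-1)\iota$ is reachable for all large integers $c$. Finally, $c$ quiet periods with $W=N$ at the end of the horizon turn $D_{T+1}=c\iota$ into a constant on $I$. Precede them by the periods that generate $f+(c-1)\iota$. Then $C+c\iota\equiv f+(c-1)\iota$, as required.
\end{proof}

\subsection{Construction of the instance}

\paragraph{Step 1: choice of a slope.}
Take $f$ from Lemma~\ref{lem:tight}, and let $F=Pf$ on $I$ and $K'=\rho$. For real $\theta$, put $g=F-\theta\iota$ and consider the inequalities
\begin{equation}\label{eq:bad}
g(y)>K'+\min_{y<z\le N}g(z),\qquad g(y-1)<K'+\min_{y\le z\le N}g(z).
\end{equation}
The first holds exactly when
\[
\theta>\theta^*:=\min_{y<z\le N}\frac{F(z)+K'-F(y)}{z-y}.
\]
Since $\Lambda(f)>K'$, the term $z=N$ shows that $\theta^*<\Delta F(y)$. At $\theta=\theta^*$ we therefore have $g(y-1)<g(y)\le K'+g(z)$ for $y\le z\le N$. So the second inequality holds near $\theta^*$, and both hold on a nonempty open interval of slopes.

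Choose a positive integer $K$ such that $Kf$ has even integer values and $K$ times the length of this interval exceeds one. Multiply $f$, $F$, $K'$ and the interval by $K$. Now $f$ is tight and $K$-convex, $K'=\rho K$, and \eqref{eq:bad} holds for some \emph{integer} $\theta$. Fix this $\theta$ and the corresponding $g$. Choose an integer $c$ large enough for Lemma~\ref{lem:realise} and such that
\[
c>\max_If-\min_If,\qquad c+\theta\ge1 .
\]
Put $\tau=c+\theta+2$. All periods $t\le\tau$ have fixed cost $K'$.

\paragraph{Step 2: periods $\tau,\dots,T$.}
Let the periods after $\tau$ be those of Lemma~\ref{lem:realise}. Give period $\tau$ the law $P$ and the requirement $W_\tau=0$. Then $\phi=\ell_\tau+C_{\tau+1}$ satisfies $\phi\equiv f$. From a headcount $x\ge N$ no shortage can occur after period $\tau$, so $\phi(x)=(T-\tau+1)x$. Hence the minimum of $\phi$ over $\N$ is attained in $I$. For $u\in I$ and any integer $v>u$, it follows that
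\[
G_\tau(v)-G_\tau(u)=c(v-u)+P\phi(v)-P\phi(u)\ge c-\Big(\max_If-\min_If\Big)>0 .
\]
So $G_\tau$ and $D_\tau$ are confined. On $I$, the function $D_\tau=G_\tau\equiv F+c\iota$ is increasing.

\paragraph{Step 3: periods $2,\dots,\tau-1$.}
Make these $c+\theta$ periods quiet, with $W_t=N$. By \eqref{eq:quiet} and \eqref{eq:tilt},
\[
D_{\tau-j}\equiv M_{K'}\big(F+(c-j)\iota\big),\qquad j=0,\dots,c+\theta .
\]
In particular, $D_3\equiv M_{K'}(g+\iota)$. Thus $G_2$ is confined and $G_2\equiv H$, where
\[
H(u)=\min\Big\{g(u),\;K'+\min_{u<z\le N}\big[g(z)+z-u\big]\Big\}.
\]
Note that $\min_{u\le z\le N}g(z)\le H(u)\le g(u)$. Combining this with \eqref{eq:bad} gives
\begin{align*}
H(y)&>K'+\min_{y<z\le N}g(z)\ge K'+\min_{y<z\le N}H(z),\\
H(y-1)&\le g(y-1)<K'+\min_{y\le z\le N}g(z)\le K'+\min_{y\le z\le N}H(z).
\end{align*}
In period~2, every optimal action therefore hires at headcount $y$, and no optimal action hires at headcount $y-1$.

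\paragraph{Step 4: period 1.}
Let $x_0=N$ and $W_1=0$, and let $P^1$ be binomial with rate $1/2$. Whatever the first action, both $x_1=y-1$ and $x_1=y$ have positive probability. An $(s,S)$ policy that hires at $y$ in period~2 also hires at $y-1$. Every $(s,S)$ policy thus takes a strictly suboptimal action with positive probability, and its expected cost exceeds $C_1(x_0)$. \qed

\end{document}
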